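# Tensor Ring Completion without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor ring (TR) completion fills in a partially observed tensor by minimizing a weighted sum of nuclear norms of its cyclic unfoldings. The main theorem of Huang, Liu, Liu and Zhu asserts exact recovery from $O(\mu^2\bar n r^2\ln^6\bar n)$ random entries, where $r$ is the TR rank, $\bar n$ is the longer side of the unfoldings and $\mu$ is their incoherence constant. We give a short, self-contained proof, with $\ln\bar n$ in place of $\ln^6\bar n$. It measures descent directions in the entrywise $\ell_1$ norm, and needs no dual certificate, sample splitting or noncommutative Bernstein inequality. We also show that the original formula for $\mu$ in terms of the TR factors is incorrect, and we replace it by valid bounds.

## 1. Introduction

Multi-dimensional data often have far fewer degrees of freedom than entries, and tensor decompositions make this precise. Tensor completion uses such structure to infer the entries that were not observed. Its basic theoretical question is how many observations are needed. For methods that unfold a tensor into matrices, nearly square unfoldings are known to help [2].

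The tensor ring (TR) decomposition [3] writes a tensor as a cycle of third-order factors. Cutting the cycle in two places gives a low-rank unfolding, which suggests minimizing a sum of nuclear norms of these unfoldings [4]. Huang, Liu, Liu and Zhu [1, Theorem 1] gave a sampling bound for this program by adapting the theory of matrix completion.

That theory rests on dual certificates. Candès and Recht [5] and Candès and Tao [6] analyzed a certificate through a series expansion. Gross [7] introduced the golfing scheme, which Recht [8] turned into the simplest earlier proof known to us. Golfing builds an approximate certificate from logarithmically many independent batches. It also requires a near-isometry estimate on the tangent space and an argument that absorbs the error of the certificate. Chen [9] and Ding and Chen [10] sharpened the bounds. Recently Hariri [11] and Yan et al. [12] reached the optimal rate under standard incoherence alone, using more elaborate certificates. Our sampling bound could be deduced from [11] up to its constant, so the contribution here is the proof.

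We show directly that a random sample meets the support of every descent direction. Descent cone arguments are standard for Gaussian measurements [13], but have been hard to apply when incoherence matters [14]. The new step is to normalize the directions in the entrywise $\ell_1$ norm, where incoherence enters through Hölder's inequality. After that, an argument known for $\ell_1$ embeddings of subspaces applies: symmetrize, remove absolute values, and bound the largest entry of a projected sign vector. We take this pattern from Talagrand [15] and Cohen and Peng [16, Section 8]. Symmetrization and contraction have also been used for approximate completion of non-spiky matrices [17].

Section 2 fixes notation, Section 3 states the theorem and Section 4 proves it. Section 5 gives counterexamples to the formula for the incoherence constant in [1], and Section 6 concludes. The lemmas are proved in the appendices.

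## 2. Notations and Preliminaries

### 2.1. Notations

The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\mathrm F}$. The matrix $|\mathbf H|$ holds the absolute values of the entries of $\mathbf H$. Their sum is $\|\mathbf H\|_{\ell_1}$ and their maximum is $\|\mathbf H\|_{\ell_\infty}$, and the same notation applies to tensors.

If $\mathbf M=\mathbf U\boldsymbol\Lambda\mathbf V^{\mathrm T}$ is a compact singular value decomposition (SVD), we call $\mathbf U\mathbf V^{\mathrm T}$ the *polar factor* of $\mathbf M$. The polar factor of $\mathbf 0$ is $\mathbf 0$.

### 2.2. Tensor Ring Decomposition

Let $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ be nonzero, with $N=\prod_k n_k\ge2$ entries. Mode indices are read modulo $d$. A TR decomposition of rank $[r_1,\dots,r_d]$ has the form

$$
t_{j_1\cdots j_d}=\operatorname{tr}\big(\boldsymbol\Sigma^{(1)}\mathbf G^{(1)}_{j_1}\cdots\boldsymbol\Sigma^{(d)}\mathbf G^{(d)}_{j_d}\big).
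$$

Here $\boldsymbol\Sigma^{(k)}$ is a positive diagonal $r_k\times r_k$ matrix, and $\mathbf G^{(k)}_j$ is the $j$-th mode-2 slice of a factor $\mathcal G^{(k)}\in\mathbb R^{r_k\times n_k\times r_{k+1}}$. The factor is *normalized* if its mode-2 fibers $\mathbf g^{(k)}_{st}\in\mathbb R^{n_k}$ are orthonormal.

Fix $1\le l<d$. The unfolding $\mathbf T_{\{i,l\}}$ has its rows indexed by modes $i,\dots,i+l-1$ and its columns by the other modes. We write $\bar n_{il}$ for its larger dimension and $\mathbf R_{il}$ for its polar factor. Note that $\bar n_{il}\ge2$ and $\bar n_{il}^2\ge N$.

## 3. Main Result

Let $\Omega$ be the set of observed positions, and let $\mathscr P_\Omega$ set all other entries to zero. For weights $w_i\ge0$, not all zero, the program of [1] is

$$
\min_{\mathcal X}\ \sum_{i=1}^{\lceil d/2\rceil}w_i\|\mathbf X_{\{i,l\}}\|_*\quad\text{subject to}\quad\mathscr P_\Omega(\mathcal X)=\mathscr P_\Omega(\mathcal T).\tag{1}
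$$

Recovery requires the tensor to be spread out. In [1] this is measured by $\mu_{il}$, the largest of the constants in the three strong incoherence inequalities of [6] for the singular vectors of $\mathbf T_{\{i,l\}}$. We need only the third inequality,

$$
\|\mathbf R_{il}\|_{\ell_\infty}\le\mu_{il}\sqrt{r_ir_{i+l}/N},\qquad i=1,\dots,\lceil d/2\rceil.\tag{2}
$$

Every tensor satisfies (2) for some $\mu_{il}$. The following lemma estimates this constant from the factors. It is not needed to prove the theorem.

**Lemma 1 (Incoherence from the factors).** *Suppose that the factors are normalized and $\|\mathcal G^{(k)}\|_{\ell_\infty}\le\sqrt{\mu_{B_k}/n_k}$. Put $\mu_B=\prod_k\mu_{B_k}$ and $\kappa=\min_k\|\boldsymbol\Sigma^{(k)}\|_{\mathrm F}^2/\|\boldsymbol\Sigma^{(k)}\|_2^2\ge1$.*

*(a) Condition (2) holds with $\mu_{il}^2=\mu_B\prod_kr_k$.*

*(b) If all $n_k\ge2$ and the fibers are multiplied by independent uniform signs, then with probability at least $1-N^{-3}$ condition (2) holds with*

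$$
\mu_{il}^2=12\,\mu_B\,(2+24\kappa^{-1}\ln N)^{d-1}\ln N.
$$

**Theorem 1 (Tensor ring completion).** *Let $\mathcal T$ satisfy (2), and let $\Omega$ be a uniformly random set of $m$ positions. If*

$$
m\ge864\max_i\mu_{il}^2\,\bar n_{il}\,r_ir_{i+l}\ln\bar n_{il},\tag{3}
$$

*then $\mathcal T$ is the unique solution of (1) with probability at least $1-\max_i\bar n_{il}^{-3}$.*

Since $\ln x\le7\ln^6x$ for $x\ge2$, this gives the bound $m\ge C\max_i\mu_{il}^2\bar n_{il}r_ir_{i+l}\ln^6\bar n_{il}$ of [1, Theorem 1]. The probability is the same, and $C$ does not depend on $d$.

One part of [1] has to be corrected. Lemma 2 there evaluates the incoherence constants from the factors, giving $\mu_{il}^2=O(\ln\bar n_{il})$ when all $\mu_{B_k}=1$. This leads to the advertised count $O(\bar nr^2\ln^7\bar n)$ for equal sizes $n$, equal ranks $r$, $l=\lceil d/2\rceil$ and $\bar n=n^{\lceil d/2\rceil}$. Section 5 shows that both the evaluation and this count are false in general. The theorem must therefore be read with $\mu_{il}$ a valid incoherence constant, as above.

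For fixed $d$ and $\mu_B=O(1)$, Lemma 1 and Theorem 1 give the following counts in the same setting:

- $O(\bar nr^{d+2}\ln\bar n)$ for arbitrary normalized factors;
- $O(\bar nr^2\ln^{d+1}\bar n)$ with random signs;
- $O(\bar nr^2\ln^2\bar n)$ with random signs and $\kappa\ge\ln n$.

These imply the advertised count in the first case when $r^d\le\ln^6\bar n$, in the second when $d\le6$, and always in the third.

## 4. Architecture of the Proof

Fix one unfolding $\mathbf M\in\mathbb R^{N_1\times N_2}$, with polar factor $\mathbf R$, and put

$$
\bar n=\max\{N_1,N_2\},\qquad\alpha=\|\mathbf R\|_{\ell_\infty},\qquad\nu=\bar n\alpha^2.
$$

We use the complementary orthogonal projections

$$
\mathscr P^\perp\mathbf H=(\mathbf I-\mathbf R\mathbf R^{\mathrm T})\,\mathbf H\,(\mathbf I-\mathbf R^{\mathrm T}\mathbf R),\qquad\mathscr P\mathbf H=\mathbf H-\mathscr P^\perp\mathbf H,
$$

and the nonempty set of normalized descent directions

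$$
K=\big\{\mathbf H/\|\mathbf H\|_{\ell_1}:\ \mathbf H\ne\mathbf 0,\ \|\mathbf M+\mathbf H\|_*\le\|\mathbf M\|_*\big\}.
$$

Let $\mathbf B$ and $\mathbf B'$ be independent $N_1\times N_2$ matrices with independent Bernoulli($p$) entries, and set $\mathbf Z=\mathbf B'-\mathbf B$. The entries of $\mathbf Z$ are independent and symmetric, with values in $\{0,\pm1\}$. We need three facts, proved in Appendices B–D.

**Lemma 2 (Descent directions).** *For every $\mathbf H\in K$ and every matrix $\mathbf Y$,*

$$
\langle\mathbf Y,\mathbf H\rangle\le\|\mathscr P\mathbf Y\|_{\ell_\infty}+\alpha\|\mathbf Y\|_2.
$$

**Lemma 3 (Removing absolute values).** *For $\lambda\ge0$,*

$$
\mathrm E\sup_{\mathbf H\in K}e^{\lambda\langle\mathbf Z,|\mathbf H|\rangle}\le\mathrm E\sup_{\mathbf H\in K}e^{\lambda\langle\mathbf Z,\mathbf H\rangle}.
$$

**Lemma 4 (Exponential moments).** *For $0\le\theta\le1/(2\nu)$,*

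$$
\mathrm E\,e^{\theta\|\mathscr P\mathbf Z\|_{\ell_\infty}}\le2Ne^{4p\nu\theta^2},\qquad\mathrm E\,e^{\theta\alpha\|\mathbf Z\|_2}\le2Ne^{2p\nu\theta^2}.
$$

**Proof of Theorem 1.** Call a set of positions *bad* for $\mathbf M$ if some $\mathbf H\in K$ vanishes on it. Let $q$ be the probability that the support of $\mathbf B$ is bad.

Fix a value of $\mathbf B$ with bad support, and choose such an $\mathbf H$. Then $\langle\mathbf Z,|\mathbf H|\rangle=\langle\mathbf B',|\mathbf H|\rangle$, which has mean $p$ over $\mathbf B'$. Jensen's inequality gives $\mathrm E_{\mathbf B'}e^{\lambda\langle\mathbf Z,|\mathbf H|\rangle}\ge e^{\lambda p}$. Hence, with $\lambda=1/(24\nu)$,

$$
\begin{aligned}
q\,e^{\lambda p}&\le\mathrm E\sup_{\mathbf H\in K}e^{\lambda\langle\mathbf Z,|\mathbf H|\rangle}\\
&\le\mathrm E\sup_{\mathbf H\in K}e^{\lambda\langle\mathbf Z,\mathbf H\rangle}\\
&\le\mathrm E\,e^{\lambda\|\mathscr P\mathbf Z\|_{\ell_\infty}+\lambda\alpha\|\mathbf Z\|_2}\\
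&\le2Ne^{12p\nu\lambda^2}.
\end{aligned}
$$

The second inequality is Lemma 3 and the third is Lemma 2. The fourth follows from Cauchy–Schwarz and Lemma 4 with $\theta=2\lambda$. Therefore $q\le2Ne^{-p/(48\nu)}$.

We pass to $m$ samples by the usual comparison [18]. Subsets of bad sets are bad, so the probability that a uniformly random $k$-set is bad does not increase with $k$. Take $p=m/(2N)$. By Markov's inequality, the support of $\mathbf B$ has at most $m$ elements with probability at least $1/2$. Given its size, it is uniform. Thus

$$
\Pr(\Omega\text{ is bad for }\mathbf M)\le2q\le4Ne^{-m/(96N\nu)}.\tag{4}
$$

For $\mathbf M=\mathbf T_{\{i,l\}}$, condition (2) says that $N\nu\le\mu_{il}^2\bar n_{il}r_ir_{i+l}$. By (3), the right side of (4) is then at most $4N\bar n_{il}^{-9}$. Up to the order of rows and columns there are at most $N$ unfoldings, since each is determined by a subset of the modes of size at least two. So $\Omega$ is bad for some $i$ with probability at most

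$$
4N^2\max_i\bar n_{il}^{-9}\le4\max_i\bar n_{il}^{-5}\le\max_i\bar n_{il}^{-3}.
$$

Outside this event, every nonzero perturbation that vanishes on $\Omega$ strictly increases each nuclear norm in (1). Hence $\mathcal T$ is the unique solution. ∎

## 5. Counterexamples

We show that bounded, incoherent factors do not guarantee recovery from $O(\bar nr^2\ln^7\bar n)$ entries, whatever the weights.

### 5.1. Fixed Factors

Let $r\ge2$ be a power of two, and let $\mathbf h_1,\dots,\mathbf h_r$ be the columns of a Hadamard matrix with entries $\pm1$. Take $d=2l$, $n=r^2$ and $\boldsymbol\Sigma^{(k)}=\mathbf I$, so that $\bar n=r^{2l}$ and $N=r^{4l}$. Give every factor the slices

$$
\mathbf G_{(s,t)}=r^{-1}\mathbf h_s\mathbf h_t^{\mathrm T},\qquad1\le s,t\le r.
$$

These slices form an orthonormal basis of $\mathbb R^{r\times r}$, so the fibers are orthonormal too. All entries equal $\pm n^{-1/2}$, so $\mu_{B_k}=1$. The strong TR incoherence condition of [1, Lemma 1] asks that $|\langle\mathbf G_j,\mathbf G_{j'}\rangle-(r^2/n)1_{j=j'}|$ be small, and here it is zero.

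By (6) in Appendix A, each unfolding has $r^2$ singular values equal to $r^{l-1}$, and hence nuclear norm $r^{l+1}$. The tensor $\mathscr P_\Omega(\mathcal T)$ is feasible, and each of its unfoldings has nuclear norm at most $\|\mathscr P_\Omega(\mathcal T)\|_{\ell_1}$. Markov's inequality gives

$$
\Pr(\mathcal T\text{ solves (1)})\le\Pr\big(\|\mathscr P_\Omega(\mathcal T)\|_{\ell_1}\ge r^{l+1}\big)\le\frac{m\,\|\mathcal T\|_{\ell_1}}{Nr^{l+1}}.\tag{5}
$$

The entry of $\mathcal T$ at $((s_1,t_1),\dots,(s_d,t_d))$ is $1$ if $t_k=s_{k+1}$ for all $k$, and is $0$ otherwise. Thus $\|\mathcal T\|_{\ell_1}=r^d$. For $d=4$ and $m=O(\bar nr^2\ln^7\bar n)$, the bound (5) is $O(r^{-1}\ln^7r)$, which tends to zero.

The polar factor is $r^{1-l}\mathbf T_{\{i,l\}}$, so the least constant in (2) has $\mu_{il}^2=r^d$. Lemma 1(a) is therefore sharp.

### 5.2. Random Signs

Now take $r=2$ and multiply the fibers by independent uniform signs. This preserves the conditions on the factors, the singular values and (5). In particular $\|\mathcal T\|_{\mathrm F}=2^l$.

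Each entry of $\mathcal T$ is $2^{-d}$ times the trace of a product of $2l$ independent uniform $2\times2$ sign matrices. Two such matrices have product zero with probability $1/8$. An entry is therefore nonzero with probability at most $(7/8)^l$, and Cauchy–Schwarz gives

$$
\mathrm E\|\mathcal T\|_{\ell_1}\le2^l\sqrt N\,(7/8)^{l/2}.
$$

Averaging (5) over the signs bounds the probability of recovery by $(7/8)^{l/2}m/(2\bar n)$. For $m=O(\bar n\ln^7\bar n)$ this tends to zero as $l\to\infty$. So even with random signs, the advertised count cannot hold with a constant independent of $d$.

## 6. Conclusion

Exact TR completion follows from one bound on $\ell_1$-normalized descent directions and two exponential moments of a sparse sign matrix. The argument uses one of the three incoherence inequalities of [1] and saves five logarithmic factors.

Two questions remain. We have not decided whether random signs yield the advertised count for all ranks when $d\ge7$ and the constant may depend on $d$. We also do not know whether this argument can work with standard incoherence in place of (2), as the longer proofs in [11, 12] do.

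## Appendix A. Proof of Lemma 1

By rotating the modes, assume $i=1$. Put $\mathbf S_k=r_k^{-1/2}\mathbf I$ for $k\in\{1,l+1\}$, and $\mathbf S_k=\boldsymbol\Sigma^{(k)}/\|\boldsymbol\Sigma^{(k)}\|_{\mathrm F}$ otherwise. Then $\|\mathbf S_k\|_{\mathrm F}=1$ and $\kappa\|\mathbf S_k\|_2^2\le1$. Define

$$
\mathbf u_{st}=\sum_{t_2,\dots,t_l}\Big(\prod_{k=2}^l(\mathbf S_k)_{t_kt_k}\Big)\,\mathbf g^{(1)}_{st_2}\otimes\mathbf g^{(2)}_{t_2t_3}\otimes\dots\otimes\mathbf g^{(l)}_{t_lt},
$$

with $\mathbf u_{st}=\mathbf g^{(1)}_{st}$ if $l=1$. Define $\mathbf v_{st}$ in the same way from factors $l+1,\dots,d$, with first index $t$ and last index $s$. Kronecker products with different index strings are orthonormal, so both families are orthonormal. Up to the order of rows and columns, we obtain the SVD

$$
\mathbf T_{\{1,l\}}=\Big(\prod_{k\ne1,l+1}\|\boldsymbol\Sigma^{(k)}\|_{\mathrm F}\Big)\sum_{s,t}\Sigma^{(1)}_{ss}\,\Sigma^{(l+1)}_{tt}\,\mathbf u_{st}\mathbf v_{st}^{\mathrm T}.\tag{6}
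$$

Hence $\mathbf R_{1l}=\sum_{s,t}\mathbf u_{st}\mathbf v_{st}^{\mathrm T}$. Its entry at $(j_1,\dots,j_d)$ equals $\xi\sqrt{\mu_Br_1r_{l+1}/N}$, where

$$
\xi=\operatorname{tr}(\mathbf S_1\mathbf A_1\cdots\mathbf S_d\mathbf A_d),\qquad\mathbf A_k=\sqrt{n_k/\mu_{B_k}}\ \mathbf G^{(k)}_{j_k}.
$$

The entries of each $\mathbf A_k$ lie in $[-1,1]$. Therefore $|\xi|\le\prod_k\operatorname{tr}\mathbf S_k\le\prod_k\sqrt{r_k}$, which proves (a).

In (b), all entries of $\mathbf A_1,\dots,\mathbf A_d$ are independent and symmetric. Any column $\mathbf a$ of $\mathbf A_k$ thus satisfies $\mathrm Ee^{\langle\mathbf x,\mathbf a\rangle}\le e^{\|\mathbf x\|_2^2/2}$. Let $\mathbf X$ be fixed, with $\|\mathbf X\|_{\mathrm F}=1$ and singular values $\sigma_j$. For an independent standard Gaussian vector $\mathbf z$,

$$
\mathrm Ee^{\|\mathbf X\mathbf a\|_2^2/4}=\mathrm Ee^{\langle\mathbf z,\mathbf X\mathbf a\rangle/\sqrt2}\le\mathrm Ee^{\|\mathbf X^{\mathrm T}\mathbf z\|_2^2/4}=\prod_j(1-\sigma_j^2/2)^{-1/2}\le\sqrt2.
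$$

The numbers $\kappa(\mathbf S_{k+1})_{tt}^2$ lie in $[0,1]$ and sum to $\kappa$. Independence of the columns and Jensen's inequality give

$$
\mathrm E\exp\big(\kappa\|\mathbf X\mathbf A_k\mathbf S_{k+1}\|_{\mathrm F}^2/4\big)\le2^{\kappa/2}.
$$

So for $u>0$ we have $\|\mathbf X\mathbf A_k\mathbf S_{k+1}\|_{\mathrm F}^2\le2+4u/\kappa$, except with probability at most $e^{-u}$.

Apply this conditionally, after scaling, along the sequence $\mathbf X_1=\mathbf S_1$, $\mathbf X_{k+1}=\mathbf X_k\mathbf A_k\mathbf S_{k+1}$. Since $\xi=\operatorname{tr}(\mathbf X_d\mathbf A_d)$, Hoeffding's inequality also gives $\Pr(\xi^2>2u\|\mathbf X_d\|_{\mathrm F}^2)\le2e^{-u}$. Altogether,

$$
\Pr\big(\xi^2>2u(2+4u/\kappa)^{d-1}\big)\le(d+1)e^{-u}.
$$

Take $u=6\ln N$ and sum over the $N$ entries and the $\lceil d/2\rceil$ unfoldings. As $d+1\le N$, the total is at most $N^{-3}$. ∎

## Appendix B. Proof of Lemma 2

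We start from the standard subgradient inequality [5, 8]. Suppose $\|\mathbf M+\mathbf H\|_*\le\|\mathbf M\|_*$, and let $\mathbf W$ be the polar factor of $\mathscr P^\perp\mathbf H$. Its row and column spaces are orthogonal to those of $\mathbf M$. Hence $\|\mathbf R+\mathbf W\|_2\le1$, and

$$
\|\mathbf M\|_*\ge\langle\mathbf R+\mathbf W,\mathbf M+\mathbf H\rangle=\|\mathbf M\|_*+\langle\mathbf R,\mathbf H\rangle+\|\mathscr P^\perp\mathbf H\|_*.
$$

It follows that $\|\mathscr P^\perp\mathbf H\|_*\le\alpha\|\mathbf H\|_{\ell_1}$. Therefore

$$
\langle\mathbf Y,\mathbf H\rangle=\langle\mathscr P\mathbf Y,\mathbf H\rangle+\langle\mathbf Y,\mathscr P^\perp\mathbf H\rangle\le\big(\|\mathscr P\mathbf Y\|_{\ell_\infty}+\alpha\|\mathbf Y\|_2\big)\|\mathbf H\|_{\ell_1}.\qquad∎
$$

## Appendix C. Proof of Lemma 3

This is an easy case of the contraction principle [19, Chapter 4]. Replace $|H_{ab}|$ by $H_{ab}$ at one position at a time. Condition on everything except the sign of $Z_{ab}$. Put $x_{\mathbf H}=\lambda|Z_{ab}|H_{ab}$, and let $c_{\mathbf H}>0$ be the exponential of the remaining terms. It suffices to show that

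$$
c_{\mathbf H}e^{|x_{\mathbf H}|}+c_{\mathbf H'}e^{-|x_{\mathbf H'}|}\le\sup_{\mathbf F\in K}c_{\mathbf F}e^{x_{\mathbf F}}+\sup_{\mathbf F\in K}c_{\mathbf F}e^{-x_{\mathbf F}}
$$

for all $\mathbf H,\mathbf H'\in K$. Choose $s=\pm1$ with $sx_{\mathbf H}=|x_{\mathbf H}|$. The left side is at most $c_{\mathbf H}e^{sx_{\mathbf H}}+c_{\mathbf H'}e^{-sx_{\mathbf H'}}$, which is at most the right side. ∎

## Appendix D. Proof of Lemma 4

Let $\tau=\Pr(Z_{ab}\ne0)\le2p$. For $|t|\le1$ we have $\cosh t-1\le t^2$, and so $\mathrm Ee^{tZ_{ab}}=1+\tau(\cosh t-1)\le e^{2pt^2}$.

For the first bound, put $\mathbf A_{ab}=\mathscr P(\mathbf e_a\mathbf e_b^{\mathrm T})$, so that $(\mathscr P\mathbf Z)_{ab}=\langle\mathbf Z,\mathbf A_{ab}\rangle$. Since $\mathscr P$ is an orthogonal projection,

$$
\|\mathbf A_{ab}\|_{\mathrm F}^2=\langle\mathbf A_{ab},\mathbf e_a\mathbf e_b^{\mathrm T}\rangle\le(\mathbf R\mathbf R^{\mathrm T})_{aa}+(\mathbf R^{\mathrm T}\mathbf R)_{bb}\le2\nu.
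$$

The entries of $\mathbf A_{ab}$ are the inner products $\langle\mathbf A_{ab},\mathbf A_{a'b'}\rangle$, so they are at most $2\nu$ in absolute value. Independence now gives $\mathrm Ee^{\pm\theta\langle\mathbf Z,\mathbf A_{ab}\rangle}\le e^{4p\nu\theta^2}$. Summing over the $N$ positions and both signs proves the first bound.

For the second bound we count walks, as in the classical trace method [20]. The symmetric matrix

$$
\mathbf D=\begin{pmatrix}\mathbf 0&\mathbf Z\\\mathbf Z^{\mathrm T}&\mathbf 0\end{pmatrix}
$$

has largest eigenvalue $\|\mathbf Z\|_2$. The trace of $\mathbf D^k$ is a sum over closed walks of length $k$ in the complete bipartite graph on the rows and columns. Partition the $k$ steps of a walk according to the edge they use. The walk has expected weight $\tau^s$ if the partition consists of $s$ blocks of even size, and $0$ if some block is odd.

At most $(N_1+N_2)\bar n^s$ walks give a fixed partition with $s$ blocks, because only the starting vertex and the first step of each block are free. The number of partitions into $s$ even blocks is the coefficient of $t^k/k!$ in $(\cosh t-1)^s/s!$. Thus, for $t\ge0$,

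$$
\mathrm Ee^{t\|\mathbf Z\|_2}\le\mathrm E\operatorname{tr}e^{t\mathbf D}\le(N_1+N_2)\sum_{s\ge0}\frac{(\tau\bar n)^s(\cosh t-1)^s}{s!}\le2Ne^{2p\bar n(\cosh t-1)}.
$$

Take $t=\theta\alpha$. Since $\bar n\alpha\ge\|\mathbf R\|_{\mathrm F}\ge1$, we have $t\le1/(2\bar n\alpha)\le1$. The last exponent is therefore at most $2p\bar nt^2=2p\nu\theta^2$. ∎
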